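# Volatility Estimation at a Fixed Tick Size with a Block Factor Diffusion Model for Rounded High-Frequency Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a price is rounded to a fixed tick, its volatility cannot be estimated consistently from its own record, however often it is sampled. We show that this obstruction disappears in the factor-based diffusion model of Kim, Liu and Wang (2018), where assets in a known group share their factor loadings. We consider $n$ synchronous rounded returns, groups of at least $q$ assets, bounded nondegenerate coefficients, and initial prices placed independently and uniformly within their ticks. Up to a sparsity bias, block averaging estimates the factor volatilities at rate $n^{-1/2}+q^{-1/2}$. With constant volatility and no drift, the volatility of any single asset whose quote moves is estimated at rate $n^{-1/4}+q^{-1/2}$. In that setting, a correlation common to a block is estimated at a rate that improves to $q^{-2}$ as $n$ grows. These rates are minimax optimal when the sparsity bias is dominated, and for constant volatility we also determine their dependence on the tick size. In contrast, at a fixed tick no number of assets or observations yields a consistent estimator of a single non-factor covariance, or of the volatility of an asset whose loading is unrestricted.

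*Keywords:* Blocking, coupling, factor model, integrated volatility, local time, minimax rate, round-off error.

## 1. Introduction

Estimation of large volatility matrices from high-frequency data usually rests on a factor structure with a sparse remainder. See Fan, Furger and Xiu (2016) and Aït-Sahalia and Xiu (2017) for noiseless prices, Dai, Lu and Xiu (2019) and Chen, Mykland and Zhang (2020) for noisy asynchronous prices, and Kong, Wu and Ye (2024) for stale prices. Under additive noise, Bibinger *et al.* (2014) showed that observing correlated assets reduces the asymptotic variance for the volatility of a given asset. In all these settings each entry of the matrix can be estimated consistently on its own.

Kim, Liu and Wang (2018) studied the case in which assets in the same group have the same loadings. The factor part of the volatility matrix is then constant on blocks, and they estimate it by *blocking*, that is, by averaging a realized volatility matrix over each block. Their theory starts from an input that is accurate to order $n^{-1/4}$ in every entry. We ask whether blocking needs a consistent input at all. Can equal loadings make volatility estimable from data that would otherwise not determine it?

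Price rounding is the natural test. With a fixed tick $\alpha$, realized volatility and its two-scale correction diverge, and after normalization they measure the local time of the price at the tick levels (Jacod (1996), Li and Mykland (2007)). Known positive results let $\alpha\to0$ (Delattre and Jacod (1997), Li and Mykland (2015)) or add fresh noise before each rounding (Jacod *et al.* (2009)). For integrated volatility under pure rounding, the best rate known to us is $\alpha+n^{-1/2}$ (Delattre (1997), Rosenbaum (2009)). It does not tend to zero at a fixed tick.

We find that blocking does create consistency. The table gives the results for known groups of size at least $q$, synchronous sampling with $n\alpha^2\ge1$, uniform initial positions, constant nondegenerate volatility and zero drift. The first two rows assume that the sparsity bias is dominated.

| Target | Rate | Status |
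|---|---|---|
| Factor volatility | $n^{-1/2}+\alpha q^{-1/2}$ | minimax |
| Volatility of one asset, with loss weighted by its quote activity | $\alpha^{1/2}n^{-1/4}+\alpha q^{-1/2}$ | minimax |
| Correlation common to a block | $n^{-1/2}+\dfrac{\alpha}{q\sqrt{\log(e+n\alpha^2/q^2)}}+\dfrac{\alpha^2}{q^2}$ | minimax |
| One non-factor covariance | $\alpha^2$ | lower bound for all $n,q$ |
| Volatility of one asset with a free loading | $\alpha$ | lower bound for all $n,q$ |

At a fixed tick, the first upper bound also holds with bounded drift, stochastic volatility and leverage. The second and last rows show that, for an individual volatility, equal loadings make the difference between consistency and inconsistency.

Section 2 describes the model and Section 3 constructs the estimators. Section 4 states the theorems, Section 5 concludes, and Section 6 contains the proofs.

## 2. The model set-up

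The $p$ assets are divided into known groups $G_1,\dots,G_B$, and $q=\min_a|G_a|$. The efficient prices follow

$$dX(t)=\mu(t)\,dt+\vartheta^\top(t)\,dW^*_t+\sigma^\top(t)\,dW_t,\qquad t\in[0,1],\tag{2.1}$$

where $W^*$ and $W$ are independent Brownian motions of dimensions $B$ and $p$, and the coefficients are progressively measurable. Put $\gamma=\vartheta^\top\vartheta+\sigma^\top\sigma$ and

$$\Gamma=\Theta+\Sigma,\qquad \Theta=\int_0^1\vartheta^\top\vartheta\,dt,\qquad \Sigma=\int_0^1\sigma^\top\sigma\,dt.$$

The block structure of Kim, Liu and Wang (2018) is

$$\Theta_{ij}=\theta_{ab}\quad\text{for } i\in G_a,\ j\in G_b.\tag{2.2}$$

We observe only

$$Y_i(k/n)=\alpha\lfloor X_i(k/n)/\alpha\rfloor,\qquad i=1,\dots,p,\quad k=0,\dots,n.\tag{2.3}$$

Throughout, $q\ge3$, $0<\alpha\le1$ and $n\alpha^2\ge1$. The last inequality describes the range in which rounding matters. So that subgrids are nested, $n\ge2$ is a power of two.

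**Remark 1.** Here $X$ is the price on the scale on which ticks are equally spaced. Under Assumption 1 below, $Y_i-X_i+\alpha/2$ is a bounded noise with mean zero and variance $\alpha^2/12$. The difficulty is that this noise is a function of the price, so faster sampling does not average it out.

## 3. Blocked estimators for rounded prices

Let $N=q^2/\alpha^2$, and let $m$ be the largest power of two not exceeding $\min(n,N)$. For a process $Z$ write $\Delta_kZ=Z(k/m)-Z((k-1)/m)$. Let $\mathcal P_{ab}$ be the set of pairs $\{i,j\}$ with $i\in G_a$, $j\in G_b$ and $i\ne j$.

### 3.1. Factor volatilities

We block the plain realized covariance matrix, leaving out its diagonal:

$$\widehat\theta_{ab}=\frac1{|\mathcal P_{ab}|}\sum_{\{i,j\}\in\mathcal P_{ab}}\sum_{k=1}^m\Delta_kY_i\,\Delta_kY_j.\tag{3.1}$$

No noise correction is made.

### 3.2. Individual volatilities

Fix $i\in G_a$. Split $G_a\setminus\{i\}$ into sets $H_1,H_2$ whose sizes differ by at most one, and let $\bar Y^1,\bar Y^2$ be the averages of the rounded prices over these sets. Pair the time indices as $(1,2),(3,4),\dots$, and let $k^*$ be the partner of $k$. With $v_{ik}=\sqrt{\pi m/2}\,|\Delta_kY_i|$, define

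$$v_i=\frac1m\sum_kv_{ik},\qquad r_i=\sum_k\Delta_kY_i\,\Delta_k(\bar Y^1+\bar Y^2),\qquad z_i=\sum_kv_{ik}\,\Delta_{k^*}\bar Y^1\,\Delta_{k^*}\bar Y^2.$$

Let $K$ be the constant in Assumption 2, and let $\Pi$ be the projection onto $[K^{-1/2},K^{1/2}]$. Our estimator is

$$\widehat\Gamma_{ii}=\left[\Pi\left(\frac{r_i}{(\widehat\theta_{aa}\vee K^{-1})\,v_i+(z_i\vee0)}\right)\right]^{-2},\tag{3.2}$$

with $\widehat\Gamma_{ii}=1$ if $v_i=0$.

**Remark 2.** The following heuristic motivates (3.2). The statistic $v_i$ is the first-power variation used by Delattre (1997) and Rosenbaum (2009). It approximates $\Gamma_{ii}^{1/2}\ell_i$, where $\ell_i$ is an unobserved occupation density of $X_i$ at the tick levels. The statistic $r_i$ approximates $2\theta_{aa}\ell_i$. Since $\theta_{aa}$ can be learned from the group, a ratio removes $\ell_i$.

The term $z_i$ corrects for fluctuations in the number of peers that are near a tick level. These enter $r_i$ linearly and $z_i$ quadratically, and they cancel to first order in (3.2). Without $z_i$, our bound would lose a factor $\sqrt{\log q}$.

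### 3.3. Block correlations

Suppose that all pairs in $\mathcal P_{ab}$ have the same correlation $\rho_{ab}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$, as in Engle and Kelly (2012). This holds, for example, if $\Sigma$ is diagonal and constant within groups.

Let $L=\min\{1+\log_2(n/m),\lfloor N\rfloor\}$. For $0\le\nu<L$, let $S_\nu$ be the statistic (3.1) computed with $2^\nu m$ intervals in place of $m$. Let $A_\nu$ be the same statistic with each product replaced by its absolute value. Define

$$\widehat\rho_{ab}=g^{-1}\left(\frac{\sum_{\nu<L}S_\nu}{\sum_{\nu<L}A_\nu}\right),\qquad g(\rho)=\frac{\pi\rho/2}{\sqrt{1-\rho^2}+\rho\arcsin\rho},\tag{3.3}$$

with $0/0=0$. The function $g$ is an increasing bijection of $[-1,1]$. The estimator compares concordant and discordant simultaneous quote changes, in the spirit of the sign-based estimators of Hansen and Luo (2023).

## 4. Asymptotic theorems

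### 4.1. Technical conditions

Fix $K\ge4$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$.

**Assumption 1.** The variables $X_i(0)/\alpha$ are independent and uniform on $[0,1)$. They are independent of the Brownian motions, the coefficients and the underlying filtration, to which we adjoin them at time zero.

**Assumption 2.** For all $i$ and $t$, $|\mu_i(t)|\le K$, $\gamma_{ii}(t)\le K$ and $\lambda_{\min}(\gamma(t))\ge1/K$.

**Assumption 3.** For a nonrandom $s_0\ge0$ and all $i$ and $b$, $\sum_{j\in G_b\setminus\{i\}}|\Sigma_{ij}|\le s_0$.

Some results need one of two further conditions. The second implies the first.

**Assumption 4.** $\mu=0$, and $(\vartheta,\sigma)$ is independent of $(W^*,W)$.

**Assumption 5.** $\mu=0$, the matrices $\vartheta,\sigma$ are constant and nonrandom, and $\theta_{aa}\ge1/K$ for all $a$.

**Remark 3.** Subtracting the opening quote places $X_i(0)/\alpha$ in $[0,1)$. With constant coefficients, the uniform law is the equilibrium of $X/\alpha$ modulo one. It acts as a dither, as in Dirksen, Maly and Rauhut (2022). There the dither is renewed at every observation, whereas here it is drawn once per asset.

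**Remark 4.** Assumption 3 follows from the sparsity condition (3.2) of Kim, Liu and Wang (2018) when their variable $\Psi$ is bounded. For groups of comparable size, $s_0/q$ is then of the order of their bias term $\pi(p)/p$.

### 4.2. Upper and lower bounds

Define

$$e_1=\frac1{\sqrt n}+\frac{\alpha}{\sqrt q},\qquad e_2=\frac{\alpha^{1/2}}{n^{1/4}}+\frac\alpha{\sqrt q},\qquad e_3=\frac1{\sqrt n}+\frac1{\sqrt{N\log(e+n/N)}}+\frac1N.$$

**Theorem 4.1.** *Under (2.1)–(2.3) and Assumptions 1–3, for all $a,b$,*

$$\mathbb E(\widehat\theta_{ab}-\theta_{ab})^2\le C_\alpha\,(e_1+s_0/q)^2,$$

*where $C_\alpha$ depends only on $K$ and $\alpha$. If Assumption 4 also holds, the constant depends only on $K$.*

**Theorem 4.2.** *Under (2.1)–(2.3) and Assumptions 1–3 and 5, for every $i$,*

$$\mathbb E\left[(v_i\wedge1)^2\,|\widehat\Gamma_{ii}-\Gamma_{ii}|\right]\le C\,(e_2+s_0/q).$$

*Moreover, $\mathbb Ev_i=\Gamma_{ii}^{1/2}$ and $\operatorname{Var}(v_i)\le C\alpha^2$.*

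**Remark 5.** The observable weight $v_i\wedge1$ accounts for the chance that a quote hardly moves. If $\alpha\to0$, it is bounded below with probability tending to one.

Now fix $\alpha$ and $\Gamma_{ii}$, and let $n,q\to\infty$. The number of crossings of a level by a Brownian motion sampled $m$ times, divided by $\sqrt m$, converges in probability to a positive multiple of its local time there (Azaïs (1989)). This local time is almost surely positive if the level is reached before time one. Hence $\widehat\Gamma_{ii}-\Gamma_{ii}=O_P(n^{-1/4}+q^{-1/2}+s_0/q)$ on the event that the quote of asset $i$ moves.

Since $e_1\le e_2$, the same rate holds for $\widehat\Gamma_{ii}-\widehat\theta_{aa}$ as an estimator of $\Sigma_{ii}$.

**Theorem 4.3.** *Under (2.1), (2.3) and Assumptions 1, 2 and 5, suppose that all pairs in $\mathcal P_{ab}$ have correlation $\rho_{ab}$. Then for $x\ge1$,*

$$\mathbb P\left(|\widehat\rho_{ab}-\rho_{ab}|>xe_3\right)\le C\,(x^{-2/3}+e_1^2).$$

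For the lower bounds, let $G_1$ be a smallest group, with $1,2\in G_1$. Let $\Gamma^0$ be given by $\theta_{ab}=\frac12\mathbf 1(a=b)$ and $\Sigma=\frac12I_p$. Write $\mathbb P_\Gamma$ for the law of the data (2.3) under Assumption 1, zero drift and constant $\gamma=\Gamma$.

**Theorem 4.4.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. For each row below there is a matrix $\Gamma^1$ of the indicated form, satisfying Assumptions 2 and 5, such that $|\psi(\Gamma^1)-\psi(\Gamma^0)|\ge2c_\varepsilon r$ and $\mathrm{TV}(\mathbb P_{\Gamma^0},\mathbb P_{\Gamma^1})\le\varepsilon$.*

| | $\psi$ | $r$ | Form of $\Gamma^1$ |
|---|---|---|---|
| (a) | $\theta_{11}$ | $e_1$ | (2.2), $\Sigma$ diagonal |
| (b) | $\Gamma_{11}$ | $e_2$ | (2.2), $\Sigma$ diagonal |
| (c) | correlation within $G_1$ | $e_3$ | (2.2), $\Sigma$ diagonal and constant within groups |
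| (d) | $\Sigma_{12}$ | $\alpha^2$ | as $\Gamma^0$, except that $\Sigma_{12}=\Sigma_{21}\in(0,1/4]$ |
| (e) | $\Gamma_{11}$ | $\alpha$ | as $\Gamma^0$, except for $\Sigma_{11}$ and the loading of asset 1 |

*Consequently, for every estimator $\widehat\psi$ and every event $E$ determined by the data,*

$$\max_{\Gamma\in\{\Gamma^0,\Gamma^1\}}\mathbb P_\Gamma\left(E,\ |\widehat\psi-\psi(\Gamma)|\ge c_\varepsilon r\right)\ge\frac{\mathbb P_{\Gamma^0}(E)-\varepsilon}2.\tag{4.1}$$

**Remark 6.** The moments in Theorem 4.2 and the Paley–Zygmund inequality give $\mathbb P_{\Gamma^0}(v_1\ge1/2)\ge c$. Taking this event as $E$ shows that row (b) applies to the weighted loss. Thus Theorems 4.1 and 4.2 are rate optimal when $s_0\le C\alpha\sqrt q$, and Theorem 4.3 is rate optimal in probability when $e_1\to0$.

**Remark 7.** At a fixed tick with $q\ge\sqrt n$ and bounded $s_0$, Theorem 4.2 gives $n^{-1/4}$, the familiar rate under additive noise. Row (e) shows that freeing the loading of that one asset destroys consistency. Row (d) shows that no entrywise consistent input exists, and that no thresholding step can recover $\Sigma$.

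At a fixed tick, a block correlation is also much easier than a volatility. Its error is $O_P(q^{-1})$ once $n\ge q^2$, and of order $q^{-2}$ in the idealized range $\log n\ge q^2$.

## 5. Concluding remarks

Under pure rounding, a large group with equal loadings determines the factor volatility. With constant coefficients it also determines the volatility of each member whose quote moves. Individual non-factor covariances remain out of reach at a fixed tick.

Our results are theoretical, and we report no numerical study. They assume a common tick, synchronous sampling and uniform initial positions. We do not determine efficient constants, or whether the term $s_0/q$ is necessary when it dominates.

## 6. Proofs

We replace $X(t)$ by $X(\alpha^2t)/\alpha$ and keep the notation. The tick becomes one, $Y=\lfloor X\rfloor$, the horizon becomes $T=\alpha^{-2}$, and Assumption 2 is preserved. In Sections 6.1–6.3 the step is $h=T/m$, which satisfies

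$$q^{-2}\le h\le\min\{1,\ T/n+2q^{-2}\}.\tag{6.1}$$

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$ and $|\cdot|$ for the Euclidean norm. Put $\chi_u(x)=\exp(2\pi\sqrt{-1}\,u^\top x)$ for $u\in\mathbb Z^p$.

Let $\mathcal G$ be generated by the Brownian motions and the coefficients. For each $t$, the vector $X(t)$ modulo one is uniform and independent of $\mathcal G$. Given $\mathcal G$, the processes $Y_i$ are independent, and their increments satisfy the classical dither relations

$$\mathbb E[\Delta Y_i\mid\mathcal G]=\Delta X_i,\qquad \mathbb E[\,|\Delta Y_i|\mid\mathcal G]=|\Delta X_i|,\qquad |\Delta Y_i|\le1+|\Delta X_i|.\tag{6.2}$$

Moreover, $\Delta Y_i\ne0$ on $[s,t]$ implies $\|X_i(s)\|\le|\Delta X_i|$. Counting pairs gives

$$\#\{(I,J)\in\mathcal P_{ab}^2:|I\cap J|=d\}\le4q^{-d}|\mathcal P_{ab}|^2,\qquad d=0,1,2.\tag{6.3}$$

### 6.1. Proof of Theorem 4.1

First suppose that Assumption 4 holds, and condition on $(\vartheta,\sigma)$. Then $X$ has independent Gaussian increments.

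Let $[s,t]$ have length $h$ or $2h$, and let $\omega_i$ be the oscillation of $X_i$ on it. For an index set $I$ with $1\le|I|\le3$, call $\xi$ *$I$-local* on $[s,t]$ if it is a function of $X_I(s)$ modulo one and of the increments of $X$ within $[s,t]$, and if

$$|\xi|\le h^{1-|I|/2}\,\zeta\prod_{i\in I}\mathbf 1(\|X_i(s)\|\le\omega_i)$$

for a $\mathcal G$-measurable $\zeta$ with $\mathbb E\zeta^4\le C$. Given $\mathcal G$, these indicators are independent with means at most $2\omega_i$. Each moment of $\omega_i/\sqrt h$ is bounded, so $\mathbb E|\xi|\le Ch$.

**Proposition 1.** *Partition $[0,T]$ into intervals of common length $h$ or $2h$. Let $\xi_k$ be $I$-local and $\xi'_k$ be $J$-local on the $k$th interval, with $|\mathbb E\xi_k|,|\mathbb E\xi'_k|\le\kappa h$. Put $d=|I\cap J|$. Then*

$$\Big|\operatorname{Cov}\Big(\sum_k\xi_k,\sum_k\xi_k'\Big)\Big|\le CT\,(h^{1-d/2}+\kappa^2\Lambda_d),$$

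*where $\Lambda_0=0$, $\Lambda_1=1$, $\Lambda_2=\log(e/h)$ and $\Lambda_3=h^{-1/2}$.*

**Proof of Proposition 1.** Keep one indicator for each index of $I\cup J$, condition on $\mathcal G$ and apply Hölder's inequality. This gives

$$\mathbb E|\xi_k\xi'_l|\le Ch^{2-(|I|+|J|)/2+|I\cup J|/2}=Ch^{2-d/2}.$$

Hence the terms with $|k-l|\le1$ contribute at most $CTh^{1-d/2}$.

Next let $\xi$ be $I$-local on an interval ending at $s$, and let $\xi'$ be $J$-local on an interval starting at $t>s$. We have $\mathbb E[\xi'\mid\mathcal F_t]=f(X(t))$ for a bounded periodic $f$. Its Fourier coefficients are $\mathbb E[\xi'\chi_{-u}(X(t))]$, and they vanish unless $u$ is supported in $J$. Conditioning further on $\mathcal F_s$ multiplies them by $\exp(-2\pi^2\int_s^tu^\top\gamma u)$. Similarly, $\mathbb E[\xi\chi_u(X(s))]$ vanishes unless $u$ is supported in $I$. The term $u=0$ is the product of the means. Therefore

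$$|\operatorname{Cov}(\xi,\xi')|\le\sum_u|\mathbb E\xi\chi_u(X(s))|\,|\mathbb E\xi'\chi_{-u}(X(t))|\,e^{-c|u|^2(t-s)},\tag{6.4}$$

where $u$ ranges over the nonzero integer vectors supported in $I\cap J$.

On $\{\xi\ne0\}$ we have $\|X_i(\tau)\|\le2\omega_i$ for all $i\in I$ and all $\tau$ in the interval of $\xi$. Thus $|\chi_u(X(\tau))-1|\le4\pi|u||\omega_I|$ there, and

$$|\mathbb E\xi\chi_u(X(\tau))|\le|\mathbb E\xi|+C|u|h^{3/2}.\tag{6.5}$$

The same holds for $\xi'$. Since $\sum_{j\ge1}e^{-jy}\le e^{-y/2}/y$, the terms with $|k-l|\ge2$ contribute at most

$$CT\sum_{u\in\mathbb Z^d\setminus\{0\}}\left(\frac{\kappa^2}{|u|^2}+h\right)e^{-c|u|^2h/2}\le CT(\kappa^2\Lambda_d+h^{1-d/2}).\qquad\blacksquare$$

**Proof of Theorem 4.1.** For $I=\{i,j\}$ let $S_I=\sum_k\Delta_kY_i\Delta_kY_j$, so that $\widehat\theta_{ab}$ is the average of $S_I/T$ over $\mathcal P_{ab}$. The average of $\Gamma_{ij}$ over $\mathcal P_{ab}$ is within $2s_0/q$ of $\theta_{ab}$.

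Under Assumption 4, conditionally on the coefficients, the summands of $S_I$ are $I$-local and $\mathbb ES_I=T\Gamma_{ij}$ by (6.2). Proposition 1 with $\kappa=C$, together with (6.1) and (6.3), gives

$$\operatorname{Var}(\widehat\theta_{ab})\le\frac CT\left(h+\frac1q+\frac{\log(e/h)}{q^2}\right)\le Ce_1^2.\tag{6.6}$$

This proves the second assertion.

Now drop Assumption 4, and let constants depend on $T$. Put $b_k=|\Delta_kY_i|(\sqrt h+|\Delta_kX_j|)$. We claim that

$$\mathbb E\Big[\sum_{l>k}b_l\,\Big|\,\mathcal F_{kh}\Big]\le C,\qquad k\ge0.\tag{6.7}$$

Let $\varphi(x)=h/(h+\|x\|^2)$. Then

$$\mathbf 1(\|x\|\le|y|)\le\varphi(x)(1+y^2/h),\qquad \varphi(x)\le2\varphi(x+y)(1+y^2/h).$$

The conditional moments of the increments of $X_i/\sqrt h$ over a step are bounded. The first inequality, followed by the second and Jensen's inequality, therefore yields

$$\mathbb E[b_{l+1}\mid\mathcal F_{lh}]\le C\sqrt h\,\varphi(X_i(lh))\le\frac C{\sqrt h}\,\mathbb E\Big[\int_{lh}^{(l+1)h}\varphi(X_i(t))\,dt\,\Big|\,\mathcal F_{lh}\Big].$$

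Let $\bar\varphi=\int_0^1\varphi\le\pi\sqrt h$. There is a periodic $f$ with $f''=\varphi-\bar\varphi$ and $|f|,|f'|\le2\bar\varphi$. Itô's formula for $f(X_i)$ and Assumption 2 give $\mathbb E[\int_{kh}^T\varphi(X_i)\,dt\mid\mathcal F_{kh}]\le C\sqrt h$. This proves (6.7).

Expanding the square and using (6.7) and $\mathbb Eb_k^2\le Ch$, we get $\mathbb E(\sum_kb_k)^2\le C$. The variables $c_k=|\Delta_kY_i\Delta_kY_j|$ satisfy $c_k\le h^{-1/2}b_k$ and $\mathbb Ec_k\le\mathbb Ec_k^2\le Ch$. The same expansion gives $\mathbb ES_I^2\le Ch^{-1/2}\le Cq$.

Given $\mathcal G$, sums $S_I$ and $S_J$ with disjoint $I,J$ are independent. If $I=\{i,j\}$ and $J=\{i,l\}$ with $j\neq l$, their conditional covariance equals that of $\sum_k\Delta_kY_i\Delta_kX_j$ and $\sum_k\Delta_kY_i\Delta_kX_l$. Its expectation is thus at most $C$. By (6.3), $\mathbb E\operatorname{Var}(\widehat\theta_{ab}\mid\mathcal G)\le C/q$.

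Finally, $\mathbb E[S_I\mid\mathcal G]=\sum_k\Delta_kX_i\Delta_kX_j$ is an ordinary realized covariance. By Itô's formula, its mean squared distance from $T\Gamma_{ij}$ is at most $Ch$. The first assertion follows from (6.1). ∎

### 6.2. Proof of Theorem 4.2

Write $\theta=\theta_{aa}$, $\varsigma=\Gamma_{ii}^{1/2}$ and $\delta=e_2+s_0/q$. The loss is bounded, so we may assume $\delta\le1$. Note that $|H_1|,|H_2|\ge q/4$.

In the present units, $v_{ik}=\sqrt{\pi/(2h)}\,|\Delta_kY_i|$ and $Tv_i=\sum_khv_{ik}$. By (6.2), $\mathbb Ev_{ik}=\varsigma$. The variables $hv_{ik}$ are $\{i\}$-local, so Proposition 1 gives $\operatorname{Var}(v_i)\le C/T$. This proves the last assertion.

Define $Z_1=\varsigma r_i-\theta v_i-z_i$ and $Z_2=z_i-\theta v_i$. We show that

$$\mathbb EZ_1^2\le C\delta^2,\qquad \mathbb EZ_2^2\le C\delta.\tag{6.8}$$

Both have the form $Z=\lambda_1\varsigma r_i-\theta v_i+\lambda_2z_i$ with $2\lambda_1+\lambda_2=1$, where $(\lambda_1,\lambda_2)$ is $(1,-1)$ or $(0,1)$.

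Let $\mathbb E_j$ integrate over $X_j(0)$ alone, and let $\bar X^1,\bar X^2$ be the averages of $X_j$ over $H_1,H_2$. Substitute $\Delta Y_j=\Delta X_j+(1-\mathbb E_j)\Delta Y_j$ for each $j\ne i$. This gives the Hoeffding decomposition

$$TZ=F_0+\sum_{\nu=1}^2\frac1{|H_\nu|}\sum_{j\in H_\nu}(1-\mathbb E_j)F_j+\frac1{|H_1||H_2|}\sum_{j\in H_1,\,l\in H_2}(1-\mathbb E_j)(1-\mathbb E_l)F_{jl},$$

where

$$\begin{aligned}
F_0&=\sum_k\left[\lambda_1\varsigma\,\Delta_kY_i\,\Delta_k(\bar X^1+\bar X^2)-\theta hv_{ik}+\lambda_2v_{ik}\,\Delta_{k^*}\bar X^1\Delta_{k^*}\bar X^2\right],\\
F_j&=\sum_k\left[\lambda_1\varsigma\,\Delta_kY_i\,\Delta_kY_j+\lambda_2v_{ik}\,\Delta_{k^*}Y_j\,\Delta_{k^*}\bar X^{3-\nu}\right],\qquad j\in H_\nu,\\
F_{jl}&=\lambda_2\sum_kv_{ik}\,\Delta_{k^*}Y_j\,\Delta_{k^*}Y_l.
\end{aligned}$$

The terms of the decomposition are orthogonal. The projections $1-\mathbb E_j$ annihilate constants, so each projected term has second moment at most the variance of the corresponding $F$. After grouping $k$ with $k^*$, the summands of $F_0$, $F_j$ and $F_{jl}$ are respectively $\{i\}$-, $\{i,j\}$- and $\{i,j,l\}$-local. We apply Proposition 1 to each, computing the means from (6.2) and the independence of increments.

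*The term $F_0$.* Because $2\lambda_1+\lambda_2=1$, each summand has mean $O(hs_0/q)$. Hence

$$T^{-2}\mathbb EF_0^2\le C\left((s_0/q)^2+\sqrt h/T\right)\le C\delta^2.$$

*The terms $F_{jl}$.* We have $\operatorname{Var}(F_{jl})\le CTh^{-1/2}\le CTq$. Together they contribute at most $C/(Tq)\le C\delta^2$ to $\mathbb EZ^2$.

*The terms $F_j$.* Each summand has mean

$$h\varsigma\{(\lambda_1+\lambda_2)\theta+\lambda_1\Sigma_{ij}+O(s_0/q)\}.$$

For $Z_2$ we use $\operatorname{Var}(F_j)\le CT\log q$. The contribution is at most $C\alpha^2q^{-1}\log q\le C\delta$.

For $Z_1$ the multiple of $\theta$ cancels, and

$$\operatorname{Var}(F_j)\le CT\left\{1+(\Sigma_{ij}^2+s_0^2/q^2)\log q\right\}.$$

Since $\sum_{j\in H_\nu}\Sigma_{ij}^2\le Ks_0$, the contribution is at most

$$\frac CT\left(\frac1q+\frac{s_0\log q}{q^2}+\frac{s_0^2\log q}{q^3}\right)\le C\delta^2.$$

Here we used $s_0\log q/(Tq^2)\le(s_0/q)^2+(\log q)^2/(Tq)^2$. This proves (6.8).

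Let $\check\theta=\widehat\theta_{aa}\vee K^{-1}$ and $z_i^-=(-z_i)\vee0$. The denominator in (3.2) is at least $v_i/K$, and $\Pi$ is a contraction fixing $1/\varsigma$. Thus, when $v_i>0$,

$$|\widehat\Gamma_{ii}-\Gamma_{ii}|\le\frac C{v_i}\left|Z_1-(\check\theta-\theta)v_i-z_i^-\right|.$$

If $z_i<0$, both $z_i^-$ and $\theta v_i$ are at most $|Z_2|$. Hence $v_iz_i^-\le KZ_2^2$, and

$$(v_i\wedge1)^2|\widehat\Gamma_{ii}-\Gamma_{ii}|\le C\left(|Z_1|+|\widehat\theta_{aa}-\theta|+Z_2^2\right).$$

The theorem follows from (6.8), Theorem 4.1 and $e_1\le e_2$. ∎

### 6.3. Proof of Theorem 4.3

Write $\rho=\rho_{ab}$. For $I=\{i,j\}\in\mathcal P_{ab}$ and any interval, put

$$\xi^I=\Delta Y_i\Delta Y_j-g(\rho)|\Delta Y_i\Delta Y_j|.$$

Two standard normal variables with correlation $\rho$ have mean absolute product $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. By (6.2), $\mathbb E\xi^I=0$. Let $M_I(h)$ be the sum of the $\xi^I$ over the grid of step $h$.

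It is classical that centering reduces the fluctuations of additive functionals of planar Brownian motion (Kasahara and Kotani (1979)). We also need different sampling scales to be weakly correlated.

**Proposition 2.** *For any grid step $h\le1$, any $h'=2^{-\nu}h$ with integer $\nu\ge0$, and $d=|I\cap J|$,*

$$|\mathbb EM_I(h)M_J(h')|\le CTh^{1-d/2}\sqrt{h'/h}.$$

**Proof of Proposition 2.** The case $\nu=0$ is Proposition 1 with $\kappa=0$, so let $h'\le h/2$. Fix the summand $\xi$ of $M_I(h)$ on $[\tau_0,\tau_1]$. It suffices to show that

$$\sum_{\xi'}|\mathbb E\xi\xi'|\le Ch^{2-d/2}\sqrt{h'/h},\tag{6.9}$$

where $\xi'$ runs over the summands of $M_J(h')$.

By (6.4) and (6.5), the fine intervals at distance at least $h$ from $[\tau_0,\tau_1]$ contribute at most

$$C\sum_{u\in\mathbb Z^d\setminus\{0\}}|u|^2(hh')^{3/2}\,\frac{e^{-c|u|^2h/2}}{|u|^2h'}\le Ch^{2-d/2}\sqrt{h'/h}.$$

Every other fine interval $[s,t]$ lies at a distance $r<h$ from the set $\{\tau_0,\tau_1\}$. This distance is a multiple of $h'$, and each value occurs at most four times.

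Let $x\in[-1/2,1/2)^p$ represent $X(s)$ modulo one, and let $v=X(t)-X(s)$. Retain only the coordinates in $I\cup J$. Up to a common integer shift,

$$X_I(\tau_k)=x_I+\mathbf 1(\tau_k\ge t)\,v_I+\eta_k,\qquad k=0,1,$$

where $\eta_k=X_I(\tau_k)-X_I(t)$ if $\tau_k\ge t$, and $\eta_k=X_I(\tau_k)-X_I(s)$ otherwise. The variables $x$, $v$ and $\eta=(\eta_0,\eta_1)$ are independent. The Gaussian vector $\eta\in\mathbb R^4$ has covariance between $crI_4$ and $ChI_4$.

For $y=(y_0,y_1)\in\mathbb R^4$, evaluate $\xi$ at $X_I(\tau_k)=y_k$, and average over independent uniform shifts of the coordinates in $I\setminus J$, with the same shift at both times. Call the result $\Phi(y)$. By (6.2),

$$|\Phi(y)|\le2|y_1-y_0|^{2-d}(1+|y_1-y_0|)^d.$$

Put $\Psi(y)=\mathbb E\Phi(y+\eta)$. Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality, we obtain

$$|\Psi(y)|+\sqrt r\,|\nabla\Psi(y)|\le C(\sqrt h+|y|)^{2-d}(1+|y|)^d,$$

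where the gradient term is omitted if $r=0$.

The variable $\xi'$ is centered and depends only on $(x_J,v)$. Hence

$$\mathbb E\xi\xi'=\mathbb E\left[\xi'\{\Psi(y)-\Psi(0)\}\right],\qquad y_k=\tilde x+\mathbf 1(\tau_k\ge t)\,v_I,$$

where $\tilde x$ is $x_I$ with the coordinates outside $J$ set to zero. On $\{\xi'\ne0\}$ we have $|y|\le C|v|$. Also $\mathbb E[\,|\xi'|\mid v]\le2|v|^2$, and $v$ is Gaussian of order $\sqrt{h'}$. It follows that

$$|\mathbb E\xi\xi'|\le Ch'h^{1-d/2}\sqrt{h'/(r\vee h')}.$$

Summing over $r\in\{0,h',\dots,h-h'\}$ proves (6.9). ∎

**Proof of Theorem 4.3.** Let $h_\nu=2^{-\nu}h$ and $\bar M=L^{-1}\sum_{\nu<L}(S_\nu-g(\rho)A_\nu)$. Proposition 2, (6.1) and (6.3) give

$$\mathbb E\bar M^2\le\frac C{L^2T}\sum_{\nu<L}\left(h_\nu+\frac{\sqrt{h_\nu}}q+\frac1{q^2}\right)\le C\left(\frac1n+\frac1{NL}\right)\le Ce_3^2.$$

The last step uses $L\asymp\min\{\log(e+n/N),N\}$.

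Next, $\mathbb EA_\nu\ge2/(\pi K)$, and the argument for (6.6) gives $\operatorname{Var}(A_\nu)\le C(e_1^2+\nu/N)$. For $\epsilon\in(0,1]$, apply Chebyshev's inequality to the average of the $A_\nu$ over $\nu<\lceil\epsilon L\rceil$. All $A_\nu$ are nonnegative, so

$$\mathbb P\Big(L^{-1}\sum_{\nu<L}A_\nu<c\epsilon\Big)\le C(e_1^2+\epsilon).$$

Assumption 2 gives $|\rho|\le1-K^{-2}$, and $g'>0$ on $(-1,1)$. Thus $|\rho'-\rho|\le C|g(\rho')-g(\rho)|$ for every $\rho'\in[-1,1]$. Consequently,

$$\mathbb P(|\widehat\rho_{ab}-\rho|>xe_3)\le C\left(e_1^2+\epsilon+(\epsilon x)^{-2}\right).$$

Take $\epsilon=x^{-2/3}$. ∎

### 6.4. Proof of Theorem 4.4

Now $h=T/n$, and $X$ has covariance $\Gamma^0$. We construct a second price process that has another covariance and a small drift, and that with high probability has the same quotes as $X$. This adapts coupling by change of measure (Arnaudon, Thalmaier and Wang (2006), Wang (2011)). Our feedback strengthens as a price approaches a tick level at a sampling time. It is governed by

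$$w_i(t)=\pi^{-2}\sin^2(\pi X_i(t))+kh-t,\qquad (k-1)h<t\le kh.$$

**Proposition 3.** *Let $\lambda_{\min}(\Gamma^1)\ge1/4$, and let $A_t$ be a bounded predictable matrix process with $A_t\Gamma^0A_t^\top=\Gamma^1$. For $\beta\in[0,1/2]^p$, put $\phi_i(x)=x+\beta_i\sin(2\pi x)/(2\pi)$ and*

$$dM_i=(A_t\,dX)_i-\phi_i'(X_i)\,dX_i,\qquad Q_t=\sum_i\int_0^t\frac{d\langle M_i\rangle}{w_i}.$$

*Then, for every $\epsilon\in(0,1)$ and an absolute constant $C$,*

$$\mathrm{TV}(\mathbb P_{\Gamma^0},\mathbb P_{\Gamma^1})\le\mathbb P(Q_T>\epsilon)+C\sqrt{\epsilon+T|\beta|^2}.$$

**Proof of Proposition 3.** Almost surely no $X_i(kh)$ is an integer, so each path of $1/w_i$ is bounded. Let $D$ solve the linear equations

$$dD_i=dM_i-6\,\frac{D_i}{w_i}\,dt,\qquad D_i(0)=0.$$

Between sampling times, $w_i$ has drift at least $-2$, and $d\langle w_i\rangle\le4w_i\,dt$. Write $d\langle M_i\rangle=\upsilon_i\,dt$. By Itô's formula, the drift of $D_i^2/w_i$ is at most

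$$(-12+2+4)\frac{D_i^2}{w_i^2}+\frac{\upsilon_i}{w_i}+\frac{2|D_i|\sqrt{4w_i\upsilon_i}}{w_i^2}\le-2\frac{D_i^2}{w_i^2}+2\frac{\upsilon_i}{w_i}.$$

Just after a sampling time, $w_i$ jumps upward, which can only decrease $D_i^2/w_i$. So $V=\sum_iD_i^2/w_i$ satisfies

$$V_t+2\int_0^t\sum_i\frac{D_i^2}{w_i^2}\,ds\le2Q_t+\mathcal M_t$$

for a continuous local martingale $\mathcal M$ starting at zero.

Let $\tau=\inf\{t:Q_t>\epsilon\}\wedge T$. Then $2\epsilon+\mathcal M_{t\wedge\tau}$ is a nonnegative supermartingale. Hence

$$\mathbb P\Big(\sup_{t\le\tau}V_t\ge\tfrac14\Big)\le8\epsilon,\qquad \mathbb E\int_0^\tau\sum_i\frac{D_i^2}{w_i^2}\,dt\le\epsilon.\tag{6.10}$$

Define

$$X'(t)=\phi(X(0))+\int_0^tA\,dX+\int_0^{t\wedge\tau}b\,ds,\qquad b_i=\tfrac12\phi_i''(X_i)-6D_i/w_i.$$

Then $X'=\phi(X)+D$ up to time $\tau$. Each $\phi_i$ fixes the integers and has derivative at least $1/2$. Thus $\phi_i(x)$ lies in the same unit cell as $x$, and $\|\phi_i(x)\|\ge\|x\|/2$. At a sampling time, $V<1/4$ implies $|D_i|<\|X_i\|/2$ for all $i$. By (6.10), $X$ and $X'$ produce identical data outside an event of probability at most $\mathbb P(Q_T>\epsilon)+8\epsilon$.

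By Lévy's theorem, $\int A\,dX$ is a Brownian motion with covariance $\Gamma^1$, independent of $X(0)$. We use the following entropy inequality (Lehec (2013), Proposition 1). Adding an adapted drift $\int b\,dt$ to a standard Brownian motion gives a law whose relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int|b|^2dt$.

The relative entropy of $\phi_i(X_i(0))$ with respect to the uniform law is $-\int_0^1\log\phi_i'\le\beta_i^2$. Condition on $X(0)$ and use the chain rule and (6.10). The relative entropy of the law of $X'$ with respect to the price law under $\Gamma^1$ is then at most

$$|\beta|^2+2\,\mathbb E\int_0^\tau|b|^2dt\le C(T|\beta|^2+\epsilon).$$

Pinsker's inequality completes the proof. ∎

When only correlations change, we can leave unperturbed the asset that is nearest to a tick level. For a set $S$ of at least two assets, let $i^*(t)$ minimize $\|X_i(t)\|$ over $S$, with ties resolved by the smallest index. Define

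$$R_S=\int_0^T\sum_{j\in S\setminus\{i^*(t)\}}\frac{dt}{w_j(t)},\qquad N_S=T|S|^2.$$

**Proposition 4.** *For $x\ge1$,*

$$\mathbb P\left(R_S>xN_S\min\{\log(e+n/N_S),\,N_S\}\right)\le Cx^{-1/2}.$$

**Proof of Proposition 4.** At each time the $\|X_j(t)\|$ are independent and uniform on $[0,1/2]$. Hence, for $y>0$,

$$\mathbb E\sum_{j\in S\setminus\{i^*\}}\frac1{\|X_j\|^2+y}\le2|S|\int_0^\infty\frac{1\wedge2|S|z}{z^2+y}\,dz\le2|S|^2\left\{1+\log\Big(1+\frac1{|S|^2y}\Big)\right\}.\tag{6.11}$$

We have $w_j\ge c(\|X_j\|^2+kh-t)$. Averaging (6.11) over $y\in(0,h)$ gives $\mathbb ER_S\le CN_S\log(e+n/N_S)$. Markov's inequality handles the first term of the minimum.

For the second term, put $\epsilon=\exp(-\sqrt xN_S)$. Fix a pair $i,j$ and consider the set $\{\|X_i\|\vee\|X_j\|\le\epsilon\}$. Its expected occupation time during $[0,T+1]$ is $4\epsilon^2(T+1)$. Starting anywhere in it, the pair is in it at time $t\in[\epsilon^2,1]$ with probability at least $c\epsilon^2/t$. By the strong Markov property, the probability of visiting it by time $T$ is at most $CT/\log(1/\epsilon)$.

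By a union bound, with probability at least $1-Cx^{-1/2}$ no pair in $S$ makes such a visit. On that event, $w_j\ge c(\|X_j\|^2+\epsilon^2)$ whenever $j\ne i^*$. By (6.11) with $y=\epsilon^2$, $R_S$ is then bounded by a variable of mean at most $C\sqrt xN_S^2$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 4.4.** We use one construction twice. Suppose that $\Gamma^1$ differs from $\Gamma^0$ by $\delta\le1/4$ in one entry of row $j$ and in its symmetric counterpart.

Let $Z\sim N(0,\Gamma^0)$ and $\Omega=\operatorname{Cov}(Z_{-j})$. For $\nu=0,1$, let $c_\nu$ be column $j$ of $\Gamma^\nu$ without its diagonal entry, and put $\tau_\nu^2=\Gamma^\nu_{jj}-c_\nu^\top\Omega^{-1}c_\nu\ge1/4$. Write $Z_j=c_0^\top\Omega^{-1}Z_{-j}+\tau_0\eta$. Replace this coordinate by $c_1^\top\Omega^{-1}Z_{-j}+\tau_1\eta$.

This defines a matrix $A^{(j)}$ that alters only coordinate $j$ and transforms $\Gamma^0$ into $\Gamma^1$. Since $\Omega\succeq I/2$ and $c_\nu^\top\Omega^{-1}c_\nu\le2$, the alteration has variance at most $C\delta^2$.

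We now list six alternatives. In each, $\delta$ is a small multiple $c_0$ of the stated quantity. Let $\mathbf 1_{G_1}$ be the indicator vector of $G_1$.

1. *Factor variance, with $\delta=c_0n^{-1/2}$.* Take $\Gamma^1=\Gamma^0+\delta\mathbf 1_{G_1}\mathbf 1_{G_1}^\top$. One eigenvalue is multiplied by at most $1+2\delta$, and the eigenvectors are unchanged. Even for unrounded data the relative entropy is at most $Cn\delta^2$.

2. *Scale of the group, with $\delta=c_0\alpha q^{-1/2}$.* Take $\beta=\delta\mathbf 1_{G_1}$, $A=\operatorname{diag}(1+\beta_i)$ and $\Gamma^1=A\Gamma^0A$. This preserves (2.2). We have $d\langle M_i\rangle=4\beta_i^2\sin^4(\pi X_i)\,dt\le C\beta_i^2w_i\,dt$. Hence $Q_T+T|\beta|^2\le CTq\delta^2$.

3. *Scale of asset 1, with $\delta=c_0\alpha$.* Proceed as in 2, with $\beta_1=\delta$ and all other $\beta_i=0$. This changes only $\Sigma_{11}$ and the loading of asset 1, and $Q_T+T|\beta|^2\le CT\delta^2$.

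4. *One non-factor variance, with $\delta=c_0\alpha^{1/2}n^{-1/4}$.* Add $\delta$ to $\Sigma_{11}$, and take $\beta=0$ and $A=A^{(1)}$. Since $\mathbb E[1/w_1(t)]\le C(kh-t)^{-1/2}$, we have $\mathbb EQ_T\le C\delta^2n\sqrt h=C\delta^2\sqrt n/\alpha$.

5. *One non-factor covariance, with $\delta=c_0\alpha^2$.* Set $\Sigma_{12}=\Sigma_{21}=\delta$ and $S=\{1,2\}$. Take $\beta=0$ and $A_t=A^{(j)}$, where $j$ is the element of $S$ other than $i^*(t)$. Then $Q_T\le C\delta^2R_S$, with $N_S=4T$.

6. *Correlation within the group, with $\delta=c_0[N\min\{\log(e+n/N),N\}]^{-1/2}$.* Change this correlation from $\rho=1/2$ to $\rho'=1/2+\delta$, keeping unit variances. Let $S=G_1$ and $\beta=0$. Given $i=i^*(t)$, put $\zeta_j=Z_j-\rho Z_i$ for $j\in S\setminus\{i\}$, with average $\bar\zeta$. These residuals are independent of $Z_i$ and have covariance $(1-\rho)(I+\rho\mathbf 1\mathbf 1^\top)$. Let $A_t$ fix $Z_i$ and the coordinates outside $S$, and replace each other $Z_j$ by
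$$\rho'Z_i+a_1(\zeta_j-\bar\zeta)+a_2\bar\zeta,\qquad a_1=\sqrt{\frac{1-\rho'}{1-\rho}},\quad a_2=a_1\sqrt{\frac{1+(q-1)\rho'}{1+(q-1)\rho}}.$$
The resulting covariance is $\Gamma^1$. Both $a_1$ and $a_2$ are $1+O(\delta)$ uniformly in $q$. Hence $Q_T\le C\delta^2R_S$, with $N_S=N$.

Apply Pinsker's inequality to alternative 1 and Proposition 3 to the others. To control $Q_T$, use Markov's inequality in 4 and Proposition 4 in 5 and 6. Choosing first $\epsilon$ and then $c_0$ small, in terms of $\varepsilon$ alone, makes every total variation distance at most $\varepsilon$.

For row (a), use whichever of alternatives 1 and 2 has the larger $\delta$. Likewise use 2 or 4 for row (b), and 1 or 6 for row (c). Use 5 for row (d) and 3 for row (e). In each case the target changes by at least $\delta/3$, which gives the required separation.

Finally, on $E$ the estimator is at distance at least $c_\varepsilon r$ from one of the two target values. The two probabilities in (4.1) therefore sum to at least $\mathbb P_{\Gamma^0}(E)-\varepsilon$. ∎
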